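# Two Actions Suffice for Reachability and Safety Values in Probabilistic Game Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a finite probabilistic game structure with any number of players and actions, and fix a coalition whose members randomise independently. We construct a two-player structure, with two actions per player and some auxiliary states, that has exactly the same values for unbounded until and release objectives. The construction preserves a next-free fragment of probabilistic alternating-time temporal logic. It rests on a representation theorem: uniquely solvable finite systems of $2\times2$ matrix games compute precisely the monotone semialgebraic functions that commute with increasing affine maps. The construction is effective, but we give no explicit bound on its size in terms of the number of actions.

## 1 Introduction

The purpose of comparing game structures is to replace a structure by a simpler one in which the players can enforce the same properties. Turn-based games have a familiar simplest form, because every choice can be split into a tree of binary choices. For simultaneous moves this splitting is unsound: a player who sees the opponent's first bit can exploit it when choosing her second. Nor can a coalition be merged into one player, since the merged player can correlate choices that the members must make independently. It is therefore natural to expect that more actions, or more players, give strictly more expressive structures. We show that, as far as reachability and safety values are concerned, they do not.

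*Related work.* Zhang and Pang [ZP10] extend alternating simulation [AHKV98] to probabilistic game structures, and prove it sound for a fragment of the logic PATL [CL07]. Their model gives each player a separate mixed strategy, while their analysis treats a coalition as one player. Brice et al. [BHM+26] examine how these two readings differ. De Alfaro et al. [dAMRS08] compare states by their one-step values rather than by their successor distributions. We take the same view, but allow one step to be matched by many.

The use of semialgebraic geometry for stochastic games goes back to Bewley and Kohlberg [BK76]. Akian, Gaubert and Hochart [AGH18] represent every monotone function commuting with increasing affine maps by a game, whose action sets are infinite in general. For piecewise linear functions, finite turn-based representations are known [BM18, AGS19]. Asadi and Chatterjee [AC26] realise every real algebraic number as the value of an absorbing game. Attia and Oliu-Barton [AO19] express the value of a stochastic game through one large parametrised matrix game, so they trade states for actions. We make the opposite trade.

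*Our contribution.* We characterise the functions computed by uniquely solvable finite systems of $2\times2$ matrix games (Theorem 1). For functions definable over the rationals, no chance moves are needed (Theorem 2). Hence every finite simultaneous move, including one made by a coalition, can be replaced by a finite-state protocol in which two players exchange bits. The protocol does not depend on the payoffs, and it preserves until and release values exactly (Theorem 3). To our knowledge, this was not known even for two players with three actions each.

The proof borrows several ideas. Recovering a value from the sign of a shifted game is due to Kohlberg [Koh74]. Emulating subtraction by a common offset appears in [BKN+19, Hru20]. Reducing a max-min representation to pairs of non-archimedean points follows Madden [Mad89]. Our monomial substitutions are inspired by those of Zariski [Zar40].

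*Structure of the paper.* Sect. 2 collects algebraic facts, and Sect. 3 recalls the model and the logic. Sect. 4 introduces binary systems, and Sect. 5 develops an arithmetic for them. Sect. 6 shows that they separate pairs of points. The main theorems follow in Sect. 7, and Sect. 8 lists open questions.

## 2 Preliminaries

Vectors are ordered componentwise, and $z+c$ adds the scalar $c$ to every coordinate of $z$. A *mean* is a monotone function $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi(\lambda z+c)=\lambda\Phi(z)+c$ for all $\lambda>0$ and $c\in\mathbb R$. A mean is nonexpansive in the maximum norm and lies between $\min z$ and $\max z$. A function is *semialgebraic* if its graph is a Boolean combination of polynomial inequalities. It is *semialgebraic over $\mathbb Q$* if the polynomials can be chosen with rational coefficients.

Write $\mathrm{val}(a,b;c,d)$ for the value of the matrix game with rows $(a,b)$ and $(c,d)$, where the row player maximises. This is a mean, it satisfies $\mathrm{val}(-m^{\mathsf T})=-\mathrm{val}(m)$, and

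$$\mathrm{val}(a,b;c,d)=\frac{ad-bc}{a+d-b-c}\qquad\text{if }\min(a,d)>\max(b,c).\tag{1}$$

The letters $k\subseteq K$ always denote real closed fields containing $\mathbb R$, and $k\langle x\rangle$ is the real closure of $k(x)$. We write:

- $x\preceq y$ if $|x|\le N|y|$ for some integer $N$;
- $x\ll y$ if $N|x|<|y|$ for all integers $N$;
- $x\asymp y$ if $x\preceq y\preceq x$.

An element $x$ is *bounded* if $x\preceq1$ and *infinitesimal* if $x\ll1$. A bounded $x$ is the sum of a real number $\mathrm{st}(x)$ and an infinitesimal. The $\asymp$-classes $[x]$ of nonzero elements form the divisible *value group* $\Gamma_K$. A nonzero $t$ is *new over $k$* if $[t]\notin\Gamma_k$.

We write $\Omega_{K/k}$ for the space of Kähler differentials, and $\mathrm{dlog}\,g=dg/g$. Linear relations between differentials persist when $k$ and $K$ are enlarged. If $x_1,\dots,x_m$ are algebraically independent over $k$ and $c\in k\langle x_1,\dots,x_m\rangle$, then $dc=\sum_j\partial_jc\,dx_j$.

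We use four standard facts.

- **(F1)** Semialgebraic sets and functions extend to every $K$ and keep their first-order properties. The theory of real closed fields is complete and decidable. Two real closed extensions of $k$ embed over $k$ in a common one [BCR98, Mar02].
- **(F2)** Let $X$ be semialgebraic and $\mathcal U$ a family of semialgebraic sets. If, for every $K$, each $K$-point of $X$ lies in a member of $\mathcal U$, then finitely many members cover $X$. This is the compactness theorem [Mar02].
- **(F3)** Let $E$ be any field with $\mathbb R\subseteq E\subseteq K$. The value group of its real closure is the divisible hull of $\Gamma_E$. If $\Gamma_E$ is divisible, the real closure is the henselisation of $E$ [EP05]. In that case each bounded element of the real closure has the form $Q_1(y)/Q_2(y)$, where $y$ is infinitesimal, $y=f+y^2Q(y)$ and $Q_2(0)\asymp1$. Here $f$ and the coefficients of the polynomials $Q,Q_1,Q_2$ are bounded elements of $E$ [Ray70].
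- **(F4)** There is a value-preserving $\mathbb R$-embedding of $K$ in the Hahn field $\mathbb R((\Gamma_K))$ that maps $k$ into $\mathbb R((\Gamma_k))$. It is obtained by choosing nested monomial groups and applying Kaplansky's theorem [Kap42], first to $k$ and then to $K$.

## 3 Probabilistic Game Structures

As in [ZP10], a *probabilistic game structure* (PGS) $\mathcal G$ has finitely many players, a finite set $S$ of states labelled by propositions, a finite action set for each player, and a transition function $\delta$. The function $\delta$ maps a state and a joint action to a distribution on $S$. A strategy of a player maps each finite sequence of states to a distribution on that player's actions. Different players randomise independently.

Fix a coalition $A$. For $f:S\to\mathbb R$, let

$$\mathrm{Pre}_Af(s)=\max_{\pi}\ \min_{b}\ \sum_{a}\pi(a)\sum_{t}\delta(s,a,b)(t)\,f(t).$$

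Here $\pi$ ranges over product distributions on the joint actions $a$ of $A$, and $b$ ranges over the joint actions of the other players. For each $s$, this is a semialgebraic mean of $f$.

The *value* $\langle A\rangle\psi(s)$ of a path formula $\psi$ is the supremum, over strategies of $A$, of the infimum, over strategies of the others, of the probability of $\psi$ from $s$. The formula $\langle\!\langle A\rangle\!\rangle^{\bowtie q}\psi$ says that some strategies of $A$ make this probability $\bowtie q$ against all strategies of the others. We consider the next-free fragment

$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\langle\!\langle A\rangle\!\rangle^{>q}\phi\,\mathtt U\,\phi\mid\langle\!\langle A\rangle\!\rangle^{\ge q}\phi\,\mathtt R\,\phi ,\tag{2}$$

where $\mathtt U$ is unbounded until and $\phi_1\mathtt R\phi_2=\neg(\neg\phi_1\mathtt U\neg\phi_2)$. Reachability and safety are special cases.

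**Lemma 1.**
1. *The value of $\phi_1\mathtt U\phi_2$ is the least $f\in[0,1]^S$ with $f=1$ on $\phi_2$, $f=0$ on $\neg\phi_1\wedge\neg\phi_2$, and $f=\mathrm{Pre}_Af$ elsewhere.*
2. *The value of $\phi_1\mathtt R\phi_2$ is the greatest $f\in[0,1]^S$ with $f=0$ on $\neg\phi_2$, $f=1$ on $\phi_1\wedge\phi_2$, and $f=\mathrm{Pre}_Af$ elsewhere.*
3. *Each of the two modalities in (2) holds exactly when the value satisfies its threshold.*

This is standard (cf. [dAM04, BHM+26]). Appendix A gives the argument.

*Example 1.* Two players choose $i,j\in\{1,2,3\}$, and the first wins if $j\equiv i+1\pmod 3$. The value is $1/3$. Suppose they first announce simultaneously whether their choice is $1$, and afterwards settle between $2$ and $3$ if necessary. The value then drops to $\mathrm{val}(0,0;1,0)=0$. □

*Example 2.* Two members of a coalition and one opponent each choose $1$ or $2$. If all three choose $i$, the payoff is $z_i>0$. Otherwise it is $0$. Since $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1$, with equality when $x=y$, the value is

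$$\max_{x,y\in[0,1]}\min\bigl(xyz_1,(1-x)(1-y)z_2\bigr)=\bigl(z_1^{-1/2}+z_2^{-1/2}\bigr)^{-2}.$$

For $z_1=z_2=1$ this is $1/4$, whereas a merged coalition obtains $1/2$. □

## 4 Binary Systems

**Definition 1.** *A binary system with inputs $z_1,\dots,z_n$ is a finite list of equations*

$$w_i=\mathrm{val}(\ell_{i1},\ell_{i2};\ell_{i3},\ell_{i4}),\qquad i=1,\dots,r,$$

*where each entry $\ell_{ij}$ is a fixed convex combination of inputs and unknowns. The system is* deterministic *if each entry is a single input or unknown. It is* well-posed *if it has exactly one solution for every $z\in\mathbb R^n$, and it then* computes *the function $z\mapsto w_1$.*

The unknowns are the states of a game with two actions per player, and the inputs are the payoffs at its exits. Cycles are allowed.

In a well-posed system, every unknown is a semialgebraic mean of $z$. Uniqueness gives the behaviour under affine maps. For monotonicity, let $z\le z'$. The solution for $z$ is a subsolution for $z'$, so the Knaster–Tarski theorem gives a solution for $z'$ above it.

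Let $\mathfrak B$ be the class of functions computed by well-posed binary systems. It is closed under composition. It is also closed under *feedback*: if $\Psi\in\mathfrak B$ and $v=\Psi(z,v)$ has exactly one solution $v$ for every $z$, then this solution is a function in $\mathfrak B$. To see this, substitute $w_1$ for the last input.

**Definition 2.** *A* gate *is a function $F(z)=\lambda\Psi(z,0)$, with $\lambda>0$ and $\Psi\in\mathfrak B$, that is* strict: *$F(z+\varepsilon)>F(z)$ for all $z$ and all $\varepsilon>0$.*

Gates are monotone and positively homogeneous.

**Lemma 2.**
1. *Projections, addition, multiplication by a positive real, $\mathrm{val}$, $\min$ and $\max$ are gates. So is $G(a,b,c)=\min(b,\mathrm{val}(a,0;c,b))$.*
2. *Gates are closed under composition. If $F$ is a gate, so is $-F(-z)$.*
3. *For a gate $F$, the equation $F(z-v)=0$ has a unique solution $v=F^\dagger(z)$. The function $F^\dagger$ belongs to $\mathfrak B$ and is a gate.*

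*Proof.* (1) Only the strictness of $G$ needs an argument. Let $m$ and $m'$ be its matrices at $z=(a,b,c)$ and at $z+\varepsilon$, and suppose $G(z+\varepsilon)=G(z)$. Since $G(z)\le b<b+\varepsilon$, we get $\mathrm{val}(m')=\mathrm{val}(m)=G(z)$. Let $x$ be optimal for the row player in $m$, and $y$ for the column player in $m'$. Then

$$x^{\mathsf T}my\ \ge\ G(z)\ \ge\ x^{\mathsf T}m'y=x^{\mathsf T}my+\varepsilon(1-x_1y_2).$$

Hence $x_1=y_2=1$ and $G(z)=0$. Optimality of $y$ gives $b+\varepsilon\le0$, which contradicts $G(z)\le b$.

(2) The factor $\lambda$ of a gate can be increased by mixing $\Psi$ with its last input. So the inner gates of a composition may be given a common factor, which homogeneity moves outside. Strictness is preserved by monotonicity. For $-F(-z)$, transpose every matrix.

(3) The function $v\mapsto F(z-v)$ is continuous and strictly decreasing. It is nonnegative at $\min z$ and nonpositive at $\max z$, so it has one zero. As $F(z-v)=\lambda(\Psi(z,v)-v)$, feedback applies. Finally, every mean is strict. □

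**Closed Sets**

A gate that vanishes at a point separates the points strictly above it from those strictly below it. We therefore study the set of values that gates take at a point of $K^n$, and look for conditions under which it contains $0$.

**Definition 3.** *A set $P\subseteq K$ is* closed *if it is closed under all gates. It is* $k$-closed *if, in addition, it is closed under multiplication by positive elements of $k$. It is a* cone *if it is closed under addition, positive rational multiples, $\mathrm{val}$, and the following rule.*

> **(R)** *If $x,y,z\in P$ are nonzero, $x$ and $y$ have the sign opposite to $z$, and $x,y\preceq z$, then $-xy/z\in P$.*

The closed set generated by $X$ consists of the values of gates on tuples from $X$. If $P$ is closed, so are $-P$ and $cP$ for every positive $c\in K$.

If $P$ is $k$-closed and omits $0$, then any ultrapower $P^*\subseteq K^*$ is $k^*$-closed and omits $0$. We may thus pass to an ultrapower and adjoin any element of $k^*$ to $k$.

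**Lemma 3.** *Let $P$ be closed.*
1. *$P$ is a cone.*
2. *If the closed set generated by $\{x-y\mid x\in P\}$ contains $0$, then $y\in P$.*

*Proof.* (1) Let $x,y>0>z$ be as in (R). By scaling $z$ and the result by an integer, we may assume $x+y+z<0$. Equation (1) then gives $G(x,y,x+y+z)=-xy/z$. For the other signs, use $-P$.

(2) If $F(x_1-y,\dots,x_m-y)=0$, then $y=F^\dagger(x_1,\dots,x_m)$. □

A *ratio* of $P$ is an element $a/b$ with $a,b>0$ and $a,-b\in P$. Whenever we write a ratio as a fraction, we mean such a representation.

**Lemma 4.** *Let $P$ be $k$-closed.*
1. *The product of ratios $a_1/b_1$ and $a_2/b_2$ is a ratio $a/b$ with $\min(a,b)\le\min(a_1,a_2,b_1,b_2)$.*
2. *Let $g$ be a ratio and let $c\in k$ be positive. If $g=c$, then $0\in P$. Otherwise the following element is a ratio:*
$$g_{[c]}=\begin{cases}g-c&\text{if }g>c,\\ g/(c-g)&\text{if }g<c.\end{cases}$$
*If moreover $g-c\ll c$, then $dg=\eta\,\mathrm{dlog}\,g_{[c]}$ in $\Omega_{K/k}$, with $\eta>0$ and $\eta\asymp g-c$.*

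*Proof.* (1) If $b_1$ is the largest of the four elements, take $a=a_1a_2/b_1$ and $b=b_2$, using (R). The other cases are symmetric.

(2) For $g=a/b$ we have $a-cb\in P$, and $g_{[c]}$ is $(a-cb)/b$ or $a/(cb-a)$. The factor $\eta$ is $g-c$ or $g(c-g)/c$, respectively. □

## 5 Computing with an Offset

Gates cannot subtract. However, $\mathrm{val}$ commutes with adding a common offset to its entries. So an element can be used with either sign, provided both signs belong to $P$ after an offset is added.

Let $P$ be a cone and fix an *offset* $s\in P$. Define

$$\begin{aligned}\mathcal C&=\{f\mid Ns+f\in P\text{ for some }N\in\mathbb N\},\\ \mathcal F&=\{f\mid f\text{ is bounded and }\pm f\in\mathcal C\},\\ \mathcal N&=\{f\mid s+Nf\in P\text{ for all }N\in\mathbb Z\}.\end{aligned}$$

Both $\mathcal F$ and $\mathcal N$ are $\mathbb Q$-vector spaces. If $s\in\mathcal N$, then $0\in P$. By a *unit* we mean a positive $\omega\in\mathcal F$ with $\omega\asymp1$.

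**Lemma 5.** *Suppose $\pm1\in\mathcal C$.*
1. *$\mathcal F$ is a ring, and the inverse of a unit is a unit.*
2. *If $\theta>0$ is bounded and $\theta\omega,-\theta\omega'\in\mathcal C$ for some units $\omega,\omega'$, then $\theta\in\mathcal F$.*
3. *The product of two infinitesimals of $\mathcal F$ lies in $\mathcal N$.*

*Proof.* The set $\mathcal C$ contains $P$ and $0$. It is closed under sums, positive rational multiples and $\mathrm{val}$, because one offset $Ns$ serves all entries. It also satisfies (R). Indeed, after scaling, $-xy/z$ is the value of the matrix $(x,0;x+y+z,y)$ or of its transpose.

Applying (R) in $\mathcal C$ with $z=\pm1$ gives closure of $\mathcal F$ under products. Applying it with $x=y=\pm1$ gives inverses of units. Part (2) follows by multiplying by $1/\omega$ and $1/\omega'$ in the same way.

For (3), we may assume $f,g>0$. Choose $N_0\ge1$ such that $N_0s\pm f$, $N_0s\pm g$ and $N_0s\pm1$ lie in $P$. For an integer $L\ge1$, the matrix $m=(Lf,0;Lf+Lg-1,Lg)$ has value $L^2fg$. The entries of $m$ and of $-m^{\mathsf T}$ lie in $P$ after adding $3LN_0s$. Hence $3LN_0s\pm L^2fg\in P$. Taking $L=3N_0N$ gives $s\pm Nfg\in P$. □

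**Lemma 6.** *Suppose $P$ is closed and $\pm1\in\mathcal C$. Let $y$ be infinitesimal with $y=f+y^2Q(y)$, where $f\in\mathcal F$ and $Q\in\mathcal F[X]$. Then $y\in\mathcal F$.*

*Proof.* Choose $N$ with $Ns+f\in P$, and put $Y=(N+1)s+y$. Let $\tilde P$ be the closed set generated by $\{x-Y\mid x\in P\}$. It contains $x-\lambda Y$ for all $x\in P$ and all real $\lambda>0$. Give it the offset $\tilde s=s-Y$, and write $\tilde{\mathcal C},\tilde{\mathcal F},\tilde{\mathcal N}$ for the resulting sets.

The elements $\tilde s+x$ for $x\in P$ lie in $\tilde P$, as do $\tilde s-Y$ and $2\tilde s+Y$. So $\tilde{\mathcal C}$ contains $P$, $\pm Y$ and $-s=-\tilde s-Y$. It follows that $\mathcal F\subseteq\tilde{\mathcal F}$ and $y\in\tilde{\mathcal F}$. By Lemma 5(3), $y-f=y\cdot yQ(y)\in\tilde{\mathcal N}$. Therefore

$$0=\bigl(\tfrac12\tilde s+y-f\bigr)+\bigl(Ns+f+\tfrac12s-\tfrac12Y\bigr)\in\tilde P.$$

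Lemma 3(2) gives $Y\in P$, so $y\in\mathcal C$. The element $-y$ satisfies an equation of the same form, so $-y\in\mathcal C$ too. □

**Tame Elements**

Now suppose that $P$ is closed and contains $-1$ and $1+u$, where $u$ is infinitesimal. We use the offset $s=u$. It lies in $P$, and it gives $\pm1\in\mathcal C$. Call a bounded $\theta>0$ *tame* if $\theta\omega\in P$ and $-\theta\omega'\in P$ for some units $\omega,\omega'$.

**Lemma 7.**
1. *Units are tame, products of tame elements are tame, and tame elements lie in $\mathcal F$.*
2. *If $\theta$ is tame, then $\theta(Nu\pm1)\in P$ for all large integers $N$.*
3. *Tame infinitesimals lie in $\mathcal N$.*

*Proof.* (1) Units are tame because $1+u,-1\in P$. For products, apply (R) with $z=-1$ and with $z=1+u$. The last claim is Lemma 5(2).

(2) First let $\omega$ be a unit and put $c=\mathrm{st}(\omega)$. Then

$$\omega(Nu\pm1)=\bigl(\tfrac{Nc}2u\pm\omega\bigr)+N\bigl(\tfrac c2u+(\omega-c)u\bigr).$$

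The first bracket is in $P$ for large $N$, and the second is in $P$ by Lemma 5(3). This proves the claim for units. For a general tame $\theta$, apply (R) to the triples

$$\bigl(\theta\omega,\ (Nu+1)/\omega,\ -1\bigr)\quad\text{and}\quad\bigl(-\theta\omega',\ (1+u)(Nu-1)/\omega',\ 1+u\bigr).$$

(3) Lemma 5(3) gives $\theta u\in\mathcal N$. So for large $N$ and every integer $L\ge1$,

$$u\pm L\theta=L\theta(Nu\pm1)+(u-LN\theta u)\in P.\qquad\square$$

**Lemma 8.** *Let $P$ be $k$-closed. Let $g_1,\dots,g_m$, with $m\ge2$, be ratios whose product is $1+u$, with $u$ infinitesimal. After dividing $P$ by a suitable positive element, we have $-1,1+u\in P$. Moreover, the following hold for every bounded $\tau=\kappa g_i^{\pm1}$ with $0<\kappa\in k$.*
1. *There are ratios $a/b$ and $a'/b'$, with $a,b,a',b'\succeq1$, such that each of $a/b$ and $b'/a'$ equals $\tau$ times an integer power of $1+u$.*
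2. *$\tau$ is tame.*

*Proof.* Let $g_i'=\prod_{j\ne i}g_j$, and fix representations of all the ratios $g_i$ and $g_i'$. By Lemma 4(1), the product $g_ig_i'=1+u$ has a representation whose denominator is $\preceq$ the four elements representing $g_i$ and $g_i'$. Divide $P$ by the least of these $m$ denominators. This leaves the ratios unchanged and puts $-1$ and $1+u$ in $P$. All the fixed numerators and denominators become $\succeq1$.

We can multiply such a ratio by $\kappa$ and keep this last property, by enlarging either its numerator or its denominator. For $\tau=\kappa g_i$, take $a/b=\kappa g_i$ and $a'/b'=g_i'/\kappa$. For $\tau=\kappa/g_i$, take $a/b=\kappa g_i'$ and $a'/b'=g_i/\kappa$. This proves (1).

Applying (R) to $(1+u,a,-b)$ and to $(-1,-b',a')$ proves (2). □

**Lemma 9.** *Let $P$ be closed. Let $x,a,b>0$ satisfy $x,a,-b\in P$ and $x\preceq a\ll b$. Put $y=x(a/b)^{1/d}$ for an integer $d\ge2$. Then $y+p\in P$ for every $p\in P$.*

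*Proof.* Let $\tilde P$ be the closed set generated by $\{p'-y-p\mid p'\in P\}$. It contains $x-y$, $a-y$, $-b-y$ and $-y$. It therefore has the ratios

$$g_1=\frac{x-y}y,\qquad g_2=\frac{a-y}y,\qquad g_3=\frac y{b+y}.$$

The elements $1/g_1$, $1/g_2$ and $g_3$ are infinitesimal. The equation $x^da=y^db$ gives

$$g_1^dg_2g_3=(1-g_3)(1+1/g_1)^{-d}(1+1/g_2)^{-1}=:1+u.$$

Apply Lemma 8 to $\tilde P$, with $k=\mathbb R$. In the rescaled set the three infinitesimals are tame, so they lie in $\mathcal F\cap\mathcal N$. Now $u$ equals $-g_3-d/g_1-1/g_2$ plus a sum of products of two infinitesimals of $\mathcal F$. Hence $u\in\mathcal N$, and so $0\in\tilde P$. Lemma 3(2) completes the proof. □

**Lemma 10.** *In the setting of Lemma 8, suppose that $t=g_1$ is new over $k$. Then every bounded positive element of $k\langle t\rangle$ is tame.*

*Proof.* Bounded positive elements of $k$ are tame because $P$ is $k$-closed.

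Let $\tau=\kappa t^{\pm1}>0$ be bounded. It is tame by Lemma 8, and it is infinitesimal because $t$ is new. Put $\rho=\tau^{1/d}$ with $d\ge2$. By Lemma 6, rational powers of $1+u$ are units. Take $a,b,a',b'$ from Lemma 8(1). Apply Lemma 9 to $(1+u,a,b)$ in $P$, and to $(1,b',a')$ in $-P$. We obtain units $\omega_1,\omega_2$ with

$$\rho\omega_1+p\in P\quad\text{and}\quad-\rho\omega_2+p\in P\qquad\text{for all }p\in P.$$

Taking $p=u$ shows that $\rho\in\mathcal F$, by Lemma 5(2). Next take $p=\tau\omega_3\in P$, where $\omega_3$ is a unit. The elements $\omega_1+\rho^{d-1}\omega_3$ and $\omega_2-\rho^{d-1}\omega_3$ are units, so $\rho$ is tame. Taking powers, every bounded positive monomial $\kappa t^q$ with $q\in\mathbb Q$ is tame.

Let $E$ be the field generated over $k$ by the rational powers of $t$. Monomials with different exponents have different $\asymp$-classes. So every positive element of $E$ is a monomial times a unit. Thus $\Gamma_E$ is divisible, and the bounded elements of $E$ lie in $\mathcal F$.

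By (F3) and Lemma 6, all bounded elements of $k\langle t\rangle$ lie in $\mathcal F$, and this field has value group $\Gamma_E$. Each of its bounded positive elements is therefore a bounded monomial times a unit, and is tame. □

## 6 Gates Separate Points

The next lemma is the core of the proof. It turns a positive linear relation between differentials into a gate that vanishes exactly.

**Lemma 11.** *Let $P\subseteq K$ be $k$-closed, with ratios $g_1,\dots,g_n$. Suppose that*

$$\sum_j\lambda_j\,\mathrm{dlog}\,g_j=0\quad\text{in }\Omega_{K/k},$$

*where the $\lambda_j\in K$ are nonnegative and not all zero. Then $0\in P$.*

*Proof.* We use induction on the transcendence degree $r$ of $k(g_1,\dots,g_n)$ over $k$, for all $k$, $K$ and $P$ at once. Suppose $0\notin P$. By Lemma 4(2), no ratio lies in $k$. This settles the case $r=0$.

*Step 1: we may assume that every $g_j$ is new over $k$.* Let $g=g_j$ not be new. If $g-c$ is new for some $c\in k$, then $g-c\ll c$ and $c>0$. We replace $g$ by the new element $g_{[c]}$. By Lemma 4(2), the relation persists, with $\lambda_j$ multiplied by a positive element.

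Suppose there is no such $c$. Since $\mathbb R\subseteq k$, for each $c_0\in k$ the set $\{c\in k\mid g-c\ll g-c_0\}$ is then nonempty. These sets form a chain. Take an ultrafilter on $k$ that contains them, pass to the ultrapower, and let $c\in k^*$ be the class of the identity map. Then

$$0\ne g-c\ll g-c_0\qquad\text{for all }c_0\in k.$$

Hence $[c-c_0]=[g-c_0]\in\Gamma_k$ for all $c_0\in k$. Monic polynomials over $k$ factor into terms $X-c_0$ and $(X-c_0)^2+\kappa^2$. So $k(c)$ has value group $\Gamma_k$, and by (F3) so does $k\langle c\rangle$.

The element $g-c$ is new. Indeed, suppose $g-c\asymp\kappa\in k$. Łoś's theorem gives $c_0\in k$ with $g-c_0\preceq\kappa$, and then $g-c\ll\kappa$, a contradiction.

Replace $k$ by $k\langle c\rangle$ and $g$ by $g_{[c]}$. Elements that were new stay new, and $r$ does not increase. Repeat this for each $j$.

*Step 2: a relation with infinitesimal coefficients.* Normalise so that $\max_j\lambda_j=1$, and put $\bar\lambda_j=\mathrm{st}(\lambda_j)$.

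Let $\chi:\Gamma_K\to\mathbb Q$ be a homomorphism vanishing on $\Gamma_k$. On the Hahn field of (F4), multiplying the coefficient of each monomial $\gamma$ by $\chi(\gamma)$ defines a derivation $D$. It vanishes on $k$, and $\mathrm{st}(Dg/g)=\chi([g])$ for all nonzero $g$. Applying $D$ to the relation gives $\sum_j\bar\lambda_j\chi([g_j])=0$.

This holds for every $\chi$, so $\bar\lambda$ lies in the real span of

$$W=\Bigl\{e\in\mathbb Q^n\ \Big|\ \bigl[\textstyle\prod_jg_j^{e_j}\bigr]\in\Gamma_k\Bigr\}.$$

The nonnegative vectors of this span form a rational polyhedral cone. We can therefore write $\bar\lambda=\sum_{i=1}^m\mu_ie^{(i)}$, with real $\mu_i>0$ and nonzero $e^{(i)}\in W\cap\mathbb N^n$. Choose positive $\kappa_i\in k$ such that

$$M_i=\kappa_i\prod_jg_j^{e^{(i)}_j}=1+u_i,\qquad u_i\ll1.$$

Each $M_i$ is a ratio, so $u_i\ne0$. Choose an infinitesimal $\varepsilon\ge0$ such that all $\lambda_j'=\lambda_j-(1-\varepsilon)\bar\lambda_j$ are nonnegative. The $\lambda_j'$ are infinitesimal, and

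$$\sum_i(1-\varepsilon)\mu_i\,\mathrm{dlog}\,M_i+\sum_j\lambda_j'\,\mathrm{dlog}\,g_j=0.$$

List the ratios $(M_1)_{[1]},\dots,(M_m)_{[1]},g_1,\dots,g_n$ as $h_1,h_2,\dots$, and put $u=u_1$. By Lemma 4(2),

$$\sum_l\nu_l\,\mathrm{dlog}\,h_l=0,\qquad du=\eta\,\mathrm{dlog}\,h_1.\tag{3}$$

Here every $\nu_l$ is a nonnegative infinitesimal, and $\nu_1,\eta$ are positive and $\asymp u$.

Let $t$ be one of the $g_j$ occurring in $M_1$. Since $t$ is new, $M_1$ has at least two such factors. So $M_1/t$ is a ratio as well.

*Step 3: making $t$ a constant.* Pass to a nonprincipal ultrapower over $\mathbb N$, and let $H$ be the class of the identity map. For every infinitesimal $x$ of the previous field $K$, the product $Hx$ is infinitesimal. In particular, $H$ is new over that field. The classes of $k\langle H\rangle$ are those of the elements $\kappa H^q$, so $t$ remains new over $k\langle H\rangle$. Replace $k$ by $k\langle H\rangle$.

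Put $k_1=k\langle t\rangle$. Apply Lemmas 8 and 10 to the ratios $t$ and $M_1/t$, rescaling $P$ accordingly. Let $\theta\in k_1$ with $0<\theta\le1$. By Lemma 7(2), $\theta(Nu\pm1)\in P$ for some positive integer $N$. Hence $\theta u\in P$. We may add $(H-N)\theta u$, because $P$ is $k$-closed. With $e_\pm=1\pm Hu$, this gives

$$\theta e_+\in P\quad\text{and}\quad-\theta e_-\in P\qquad(\theta\in k_1,\ 0<\theta\le1).\tag{4}$$

Define

$$P_1=\{x\mid\theta x\in P\text{ for all sufficiently small positive }\theta\in k_1\}.$$

Gates are homogeneous, so $P_1$ is $k_1$-closed. It omits $0$, and it contains $e_+$ and $-e_-$.

Let $h=a/b$ be a ratio of $P$. Rule (R) and (4) give the following.

- If $b\ge\max(a,1)$, then $e_+a/b\in P_1$.
- If $a\ge\max(b,1)$, then $-e_-b/a\in P_1$.
- If $a,b\le1$, then $e_+a/e_-\in P_1$ and $-e_-b/e_+\in P_1$.

So for each $l$ there is $o_l\in\{1,2\}$ such that $\tilde h_l=h_l(e_+/e_-)^{o_l}$ is a ratio of $P_1$.

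By (3), $\mathrm{dlog}(e_+/e_-)=\zeta\,\mathrm{dlog}\,h_1$ with $0<\zeta\asymp Hu$. Substituting in (3) gives

$$\frac{\nu_1-\zeta\sum_{l\ge2}o_l\nu_l}{1+o_1\zeta}\,\mathrm{dlog}\,\tilde h_1+\sum_{l\ge2}\nu_l\,\mathrm{dlog}\,\tilde h_l=0.$$

The first coefficient is positive, because $\nu_1\asymp u$ and each $H\nu_l$ is infinitesimal.

This relation also holds over $k_1$. The $\tilde h_l$ lie in $k(g_1,\dots,g_n)$, and $t$ is one of the $g_j$. Their transcendence degree over $k_1$ is therefore less than $r$. By induction $0\in P_1$, a contradiction. □

**Corollary 1.** *Let $P$ be closed and $x_1,\dots,x_n\in P$. Suppose that $\sum_jp_jx_j=0$ and that $\sum_jp_j\,dx_j=0$ in $\Omega_{K/\mathbb R}$, where the $p_j$ are nonnegative and not all zero. Then $0\in P$.*

*Proof.* We may assume that all $x_j\ne0$. The weights $w_j=p_j|x_j|$ have the same total $w>0$ on the positive $x_j$ as on the negative ones. Hence

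$$\sum_{x_i>0>x_j}w_iw_j\,\mathrm{dlog}\frac{x_i}{|x_j|}=w\sum_jp_j\,dx_j=0,$$

and Lemma 11 applies. □

We now pass from one point to two. Let $\alpha$ and $\beta$ be $n$-tuples in two extensions of $k$. A *joint embedding* is a pair of $k$-embeddings of $k\langle\alpha\rangle$ and $k\langle\beta\rangle$ in one real closed field. We write $a$ and $b$ for the images of the tuples.

**Lemma 12.** *Let $\alpha$ and $\beta$ each be algebraically independent over $k$. Suppose that no joint embedding has $a_i<b_i$ for all $i$. Then there are an index set $J$, an index $l\notin J$, a $k$-isomorphism $\sigma:k\langle\alpha_J\rangle\to k\langle\beta_J\rangle$ sending each $\alpha_j$ to $\beta_j$, and $c\in k\langle\alpha_J\rangle$ such that*

$$c<\alpha_l,\qquad\beta_l<\sigma c,\qquad\partial_jc\le0\quad(j\in J).$$

*Proof.* We use induction on $n$. For $n=0$ the hypothesis is false. If the hypothesis survives deleting coordinate $1$, we are done.

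Otherwise, fix a joint embedding with $a_i<b_i$ for all $i>1$. Every such embedding has $a_1>b_1$. For if $a_1=b_1$, we can lower $a_1$ by an amount smaller than every positive element of the field. By algebraic independence this gives another joint embedding, which violates the hypothesis.

If some $c\in k$ lies between $b_1$ and $a_1$, take $J=\emptyset$ and $l=1$. Otherwise $\alpha_1$ and $\beta_1$ define the same cut in $k$, and we identify $k\langle\alpha_1\rangle$ with $k\langle\beta_1\rangle$. By the previous paragraph, the remaining coordinates satisfy the hypothesis over this field. Induction gives $J,l,\sigma,c$. If $\partial_1c\le0$, then $J\cup\{1\}$ works over $k$.

Suppose $\partial_1c>0$. Identify $E=k\langle\alpha_1,\alpha_J\rangle$ with its image under the fixed embedding. For $x\in E$, let $x'$ be the image of $\sigma x$. Gates are monotone and strict, so

$$P=\{x\in E\mid x'>x\}$$

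is $k$-closed. It omits $0$. It contains $-\alpha_1$ and the $\alpha_j$ with $j\in J$. It also contains $c$, because $c<a_l<b_l<c'$.

For $x\in P$, let $g$ be the positive one of $x$ and $-1/x$. Then $g=\sqrt g/(1/\sqrt g)$ is a ratio, and $dx$ is a positive multiple of $\mathrm{dlog}\,g$. So the relation

$$dc+\partial_1c\;d(-\alpha_1)+\sum_{j\in J}(-\partial_jc)\,d\alpha_j=0$$

contradicts Lemma 11. □

**Lemma 13.** *Let $\alpha$ and $\beta$ each be algebraically independent over $\mathbb R$. Suppose that there is no joint embedding with an element $\lambda>0$ such that $a_i<\lambda b_i$ for all $i$. Then some gate $F$ satisfies $F(\alpha)\ge0\ge F(\beta)$.*

*Proof.* We use induction on $n$ as before. We may assume that some joint embedding and some $\lambda>0$ satisfy $a_i<\lambda b_i$ for all $i>1$. For any such choice we have $a_1>\lambda b_1$, since equality could be made strict in the forbidden direction by perturbing $\lambda$.

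If $\alpha_1>0>\beta_1$, take $F(z)=z_1$. Otherwise $\alpha_1$ and $\beta_1$ have the same sign. The tuples $(\alpha_i/|\alpha_1|)_{i>1}$ and $(\beta_i/|\beta_1|)_{i>1}$ then satisfy the hypothesis of Lemma 12. Take $J,l,\sigma,c$ from that lemma, and put

$$\gamma_1=\operatorname{sign}\alpha_1,\qquad\gamma_j=\alpha_j/|\alpha_1|\quad(j\in J),\qquad\gamma_l=c.$$

Let $p_l=1$ and $p_j=-\partial_jc$ for $j\in J$. Define $p_1$ by $\sum_ip_i\gamma_i=0$. We also have $\sum_ip_i\,d\gamma_i=0$.

Suppose $p_1<0$. With $x'$ denoting the image of $\sigma x$, consider

$$\{x\in\mathbb R\langle\gamma\rangle\mid\lambda|b_1|x'>|a_1|x\}.$$

This set is closed and omits $0$. It contains $-\gamma_1$ and all the other $\gamma_i$, which contradicts Corollary 1.

Hence $p_1\ge0$. Corollary 1, applied to the closed set generated by the $\gamma_i$, gives a gate with $F(\gamma)=0$. Then $F(\sigma\gamma)=0$ too. On the coordinates used by $F$, we have $\alpha/|\alpha_1|\ge\gamma$ and $\beta/|\beta_1|\le\sigma\gamma$. Monotonicity and homogeneity give the claim. □

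## 7 Binary Systems are Complete for Semialgebraic Means

**Theorem 1.** *A function $\Phi:\mathbb R^n\to\mathbb R$ is computed by a well-posed binary system if and only if it is a semialgebraic mean.*

*Proof.* Necessity was shown in Sect. 4. Let $\Phi$ be a semialgebraic mean.

Take points $\alpha$ and $\beta$ over any real closed extensions of $\mathbb R$, with $\Phi(\alpha)>0>\Phi(\beta)$. Adjoin successively smaller infinitesimals to these fields. We obtain algebraically independent tuples $\alpha^-$ and $\beta^+$, strictly below $\alpha$ and strictly above $\beta$ in every coordinate, with $\Phi(\alpha^-)>0>\Phi(\beta^+)$.

Since $\Phi$ is monotone and homogeneous, these tuples satisfy the hypothesis of Lemma 13. By strictness, the resulting gate has $F(\alpha)>0>F(\beta)$.

Fix $\alpha$ and let $\beta$ vary. By (F2), finitely many of the sets $\{F<0\}$ cover $\{\Phi<0\}$. The minimum $F_\alpha$ of the corresponding gates is positive at $\alpha$ and negative on $\{\Phi<0\}$.

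By (F2) again, finitely many of the sets $\{F_\alpha>0\}$ cover $\{\Phi>0\}$. The maximum $F$ of these gates is positive on $\{\Phi>0\}$ and negative on $\{\Phi<0\}$. So $F(z-v)$ is positive for $v<\Phi(z)$ and negative for $v>\Phi(z)$. Hence $\Phi=F^\dagger$, which lies in $\mathfrak B$ by Lemma 2(3). □

Both concurrency and cycles are needed. If every equation has two equal rows or two equal columns, the computed function is piecewise linear, and $\mathrm{val}$ is not. A system without cycles computes a piecewise rational function, and the function in Example 2 is not piecewise rational. Chance moves with algebraic probabilities, on the other hand, can be removed.

**Lemma 14.** *Every convex combination with real algebraic coefficients is computed by a deterministic well-posed binary system.*

The proof is in Appendix B.

**Theorem 2.** *A function is computed by a deterministic well-posed binary system if and only if it is a mean that is semialgebraic over $\mathbb Q$. Such a system can be computed from a formula defining the function.*

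*Proof.* Necessity follows from quantifier elimination. Conversely, let $\Phi$ be such a mean. By Theorem 1, some system with $r$ unknowns computes it. The existence of coefficients that make an $r$-unknown system well-posed and compute $\Phi$ is a first-order sentence over $\mathbb Q$. By (F1), the coefficients can be chosen real algebraic. Replace each entry by the system from Lemma 14. The result is deterministic, and it is still well-posed.

To find such a system, enumerate the deterministic systems and test each with the decision procedure of (F1). □

We return to game structures. Let $\mathit{aux}$ be a fresh proposition. For a formula $\phi$ of the fragment (2), define $\hat\phi$ by replacing $A$ with $\{\mathtt I\}$ and translating path formulas recursively:

$$\phi_1\mathtt U\phi_2\ \mapsto\ (\mathit{aux}\vee\hat\phi_1)\,\mathtt U\,(\neg\mathit{aux}\wedge\hat\phi_2),\qquad\phi_1\mathtt R\phi_2\ \mapsto\ (\neg\mathit{aux}\wedge\hat\phi_1)\,\mathtt R\,(\mathit{aux}\vee\hat\phi_2).$$

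The translation simply skips the states labelled $\mathit{aux}$.

**Theorem 3.** *Let $\mathcal G$ be a PGS with state set $S$, and let $A$ be a coalition. There is a PGS $\mathcal H$ with two players $\mathtt I$ and $\mathtt{II}$, each having two actions, whose states are those of $S$, with their labels, together with auxiliary states labelled $\mathit{aux}$. It has the following properties.*

1. *Every $f:S\to\mathbb R$ has a unique extension $\tilde f$ with $\tilde f=\mathrm{Pre}_{\mathtt I}\tilde f$ on the auxiliary states. On $S$, it satisfies $\mathrm{Pre}_{\mathtt I}\tilde f=\mathrm{Pre}_Af$.*
2. *For all $s\in S$, each until or release formula over the fragment (2) has the same value for $A$ in $\mathcal G$ as its translation has for $\mathtt I$ in $\mathcal H$.*
3. *For all $s\in S$ and all $\phi$ in the fragment (2), $\mathcal G,s\models\phi$ iff $\mathcal H,s\models\hat\phi$.*

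*The structure $\mathcal H$ can be chosen with at most $C|S|$ states, where $C$ depends only on $A$ and the sizes of the action sets. Alternatively, if the probabilities of $\mathcal G$ are algebraic, $\mathcal H$ can be chosen with deterministic transitions.*

*Proof.* Consider the mean

$$\Phi(z)=\max_\pi\min_b\sum_a\pi(a)\,z_{a,b},$$

with one input for each joint action and with $\pi$ ranging over product distributions. It is semialgebraic over $\mathbb Q$, and it depends only on $A$ and the action sets. By Theorem 2, it is computed by a deterministic well-posed system with unknowns $w_1,\dots,w_r$.

For each $s\in S$, add auxiliary states $(s,1),\dots,(s,r)$. At $(s,i)$, player $\mathtt I$ chooses a row and player $\mathtt{II}$ a column of the $i$-th equation. If the selected entry is $w_j$, the play moves to $(s,j)$. If it is $z_{a,b}$, the play moves according to $\delta(s,a,b)$. The state $s$ has the same transitions as $(s,1)$. Thus $C=r+1$.

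The equations at the states $(s,i)$ form the binary system with inputs $z_{a,b}=\sum_t\delta(s,a,b)(t)f(t)$. This proves (1). It also shows that $\tilde f$ takes values in $[0,1]$ whenever $f$ does.

We prove (2) and (3) together, by induction on formulas. For a translated path formula, Lemma 1 imposes the equation $f=\mathrm{Pre}_{\mathtt I}f$ at every auxiliary state. By the induction hypothesis, its boundary conditions on $S$ are those in $\mathcal G$. By (1), restriction to $S$ is then an order-preserving bijection between the solutions in $\mathcal H$ and those in $\mathcal G$. So the least solutions correspond, and so do the greatest. Lemma 1 gives both claims.

For deterministic transitions, apply Theorem 2 directly to the mean $f\mapsto\mathrm{Pre}_Af(s)$ for each $s$, and argue in the same way. □

## 8 Conclusion and Future Work

Well-posed systems of $2\times2$ matrix games compute all semialgebraic means. For until and release values, one simultaneous exchange of bits is therefore the only form of concurrency a finite structure needs. Further actions, and further members of a coalition, can be exchanged for auxiliary states.

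Three questions remain. First, our proof uses compactness and gives no explicit bound on the constant $C$. We do not know whether an $m\times m$ matrix game has a binary system of size polynomial in $m$. Second, we preserve values, and we make no claim about whether reachability values are attained. This is why the fragment (2) allows only strict thresholds for until, as does the fragment of [ZP10]. Third, probabilistic alternating simulation requires one strategy to match another for all payoffs at once, which is stronger than equality of values. It would be interesting to know whether the number of actions gives a strict hierarchy for a weak version of that relation.

## A A proof of Lemma 1

In both cases, the equations define a monotone continuous operator on $[0,1]^S$. Stop each play when it reaches a state where $f$ is prescribed.

For until, let $f$ be the least fixed point. The iterates starting from $0$ converge to $f$. By backward induction, the coalition can guarantee each iterate with a finite-horizon strategy. Conversely, fix strategies of the coalition. After each history, let the opponents choose a pure joint action that minimises the expected next value of $f$. This needs no shared randomness, and it makes $f$ a supermartingale along the play. So the probability of success is at most $f(s)$. The value is therefore $f(s)$, and the strict threshold $q$ can be enforced exactly when $f(s)>q$.

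For release, let $f$ be the greatest fixed point. At each state, the coalition plays a product distribution attaining $\mathrm{Pre}_Af$. Then $f$ is a submartingale along the play, and it vanishes on failure. So the probability of never failing is at least $f(s)$. Conversely, against fixed strategies of the coalition, the opponents can hold the probability of success down to any iterate starting from $1$. These iterates converge to $f$. The value is therefore $f(s)$ and is attained, which gives the claim for the threshold $\ge q$. □

## B A proof of Lemma 14

Let $\mathfrak B_0$ be the class of functions computed by deterministic well-posed systems. It is closed under composition and feedback. It contains $(a+b)/2=\mathrm{val}(a,b;b,a)$, and hence all dyadic convex combinations. Given natural numbers $n_i$ with sum $n$, where $0<n\le2^m$, apply feedback to

$$v=2^{-m}\Bigl(\sum_in_iz_i+(2^m-n)v\Bigr).$$

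This shows that $\mathfrak B_0$ contains all rational convex combinations.

Call a gate *deterministic* if it has $\Psi\in\mathfrak B_0$ and rational $\lambda$. Lemma 2 holds for these gates, with rational scalars, by the same proof. In particular, the operations defining a cone are performed by deterministic gates.

We claim that, for every real algebraic $\theta>0$, the cone $P\subseteq\mathbb R$ generated by $\theta$ and $-1$ contains $0$. Pass to a nonprincipal ultrapower over $\mathbb N$. The cone $P^*$ is closed under multiplication by positive elements of $\mathbb Q^*$. Choose $q\in\mathbb Q^*$ infinitely close to $\theta$, and put $u=\theta/q-1$. Then $-1$, $1+u$ and $u$ lie in $P^*$. Use $u$ as the offset.

For $\kappa\in\mathbb Q^*$ with $0<\kappa<1$, both $u+\kappa=\kappa(1+u)+(1-\kappa)u$ and $u-\kappa$ lie in $P^*$. So the bounded elements of $\mathbb Q^*$ lie in $\mathcal F$, and its infinitesimals lie in $\mathcal N$. Since $\theta$ is a simple root of its minimal polynomial, Taylor expansion at $q$ gives

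$$u=\kappa_0+u^2Q(u).$$

Here $\kappa_0\in\mathbb Q^*$ is infinitesimal, and $Q$ has bounded coefficients in $\mathbb Q^*$. Lemma 5(3) yields $u\in\mathcal N$. Hence $0\in P^*$, and so $0\in P$.

By the claim, some deterministic gate satisfies $F(\theta,-1)=0$. For $a\ge b$ we then have $F^\dagger(a,b)=(a+\theta b)/(1+\theta)$. Thus, for each algebraic $p\in(0,1)$, there is $\Psi_p\in\mathfrak B_0$ with $\Psi_p(a,b)=pa+(1-p)b$ whenever $a\ge b$. The identity

$$px=\Psi_p(\max(x,0),0)+\Psi_{1-p}(0,\min(x,0))$$

shows that $x\mapsto px$ is a deterministic gate. Consequently, every algebraic convex combination $L$ is a deterministic gate, and $L=L^\dagger\in\mathfrak B_0$. □
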